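# Distributed dispatch of a lossy network of power generators from polylogarithmically many local measurements

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We give a distributed algorithm for economic dispatch under the full AC power flow equations, in which the generators exchange no messages and have no model of the network. Each one slightly perturbs its terminal voltage and takes noisy readings of its own current. We assume a reciprocal network, a common time and phase reference, a controller at every bus that has a limit or a nonlinear load, convex costs, and known bounds on voltages, admittances and prices. Line flow limits are not modeled. On any network of $N$ buses, the algorithm solves the semidefinite relaxation of the dispatch problem to an average error $\epsilon$ per bus in a number of steps polynomial in $1/\epsilon$ and $\log N$. If the relaxation has no gap and the costs are strongly convex, it finds the globally optimal active powers, losses included, to mean square error $O(\epsilon)$. Under a nondegeneracy condition it also finds voltages that approximately realize its set-points. In contrast, order $N/\log N$ steps are necessary if the generators observe only noisy readings of the frequency, or if reciprocity is dropped, even when they communicate freely.**

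## I. Introduction

We study how quickly generators can find the cheapest dispatch of a lossy grid using only their own costs and measurements at their own terminals. Mudumbai, Dasgupta and Cho [1] proposed an algorithm that equalizes marginal costs using the frequency deviation alone. Equal marginal costs are optimal without losses. With marginal losses up to $\gamma$, they estimate an excess cost of order $N\gamma^2$. We show that removing this error with noisy frequency readings takes nearly $N$ steps in the worst case, while a different local measurement can remove it exponentially faster.

### A. Motivation

The appeal of [1] is that the grid computes what the generators need. In a lossless grid they need one number, the power imbalance, and the frequency delivers it everywhere. In a lossy grid each generator needs a different number: the effect of its own action on the cost of all the others. This is a component of the *transposed* network matrix applied to a vector that depends on everyone's prices.

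Lines and ordinary transformers are reciprocal, so that matrix equals its transpose. If each generator applies a small, phase-conjugated voltage weighted by its own price, the required numbers appear in the terminal currents, at all buses at once.

Gradients alone are not enough, because AC dispatch is nonconvex. For global optimality, the generators must also detect directions of negative curvature spread across the grid, without being able to compute any network-wide sum. Most of our analysis concerns this second difficulty.

### B. Economic Dispatch with Losses

Later controllers based on frequency [2]–[5] treat network dynamics, robustness and pricing, and aim at a single system-wide marginal cost. Global optimality with AC losses is usually obtained from a semidefinite relaxation [6], [7], which is exact for important classes of networks [8]. Its distributed solvers, such as [9], use line parameters and messages.

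Model-free methods [10], [11] estimate gradients by perturbation, but collect measurements from across the system. The guarantee in [11] is stationarity, at a cost polynomial in the number of inputs. The controllers in [12] need neither a model nor communication and provably reduce losses. Phasor measurements supply approximate loss gradients in [13], with communication between neighbors.

Several of our ingredients are known. Obtaining sensitivities from a second excitation of a reciprocal network is the adjoint method of Director and Rohrer [14], performed physically in optics and other wave systems [15], [16]. Matrix multiplicative weights [17] solves related semidefinite programs, but normalizes by a trace over all nodes. Fan and Montanari [18] represent semidefinite solutions as covariances of locally generated vectors, and show that a bounded number of local rounds can fail. Freezing coordinates of a Gaussian process is used for another purpose in [19]. Our price update is online gradient ascent [20].

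### C. Contributions

Under the assumptions of Section II, we prove the following.

(A) On every topology, the algorithm solves the relaxed problem to average error $O(\epsilon)$ in $\mathrm{poly}(1/\epsilon,\log N)$ steps, for any fixed noise level and probe size. Each generator stores a fixed number of variables and needs no identifier. Piecewise linear convex costs are allowed.

(B) With zero relaxation gap and strongly convex costs, the active power set-points have mean square error $O(\epsilon)$ relative to the global optimum.

(C) Under a nondegeneracy condition with constant $\kappa$, the generators also find voltages whose true power flows match the set-points to average error $O(\sqrt{\epsilon/\kappa})$. As $\epsilon$ is reduced, these voltages approach the set of global optima almost surely.

(D) With only a bounded common signal read in noise, or without reciprocity, any algorithm needs $\Omega(N/\log N)$ steps to reach a fixed accuracy on some networks with zero gap.

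To our knowledge, (A)–(C) are the first such guarantees with neither a model nor messages and with a step count sublinear in $N$.

Section II gives the model and Section III the algorithm. Section IV proves (A)–(C) and Section V proves (D). Section VI discusses the gains and the limitations, and Section VII concludes.

## II. Problem description

There are $N\ge2$ controlled buses, all of which we call generators. Lines, transformers, shunts and constant impedance loads are absorbed into the admittance matrix $Y$ seen from these buses. At voltages $V\in\mathbb C^N$, bus $i$ injects $S_i=P_i+jQ_i=V_i\overline{(YV)_i}$ at squared voltage magnitude $U_i=|V_i|^2$.

We regard $x_i=(S_i,U_i)$ as a point of $\mathbb R^3$, with Euclidean norm $|x_i|$. Put $\|x\|_1=\sum_i|x_i|$ and $\|x\|^2=\sum_i|x_i|^2$. For Hermitian $W$ define

$$m_i(W)\doteq\Big(\sum_l\bar Y_{il}W_{il},\ W_{ii}\Big),\tag{II.1}$$

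so that the operating point is $x=m(VV^H)$.

**Problem Statement:** Generator $i$ alone knows its admissible set $X_i$ and cost $J_i$. With $X=\prod_iX_i$ and $J(x)=\sum_iJ_i(x_i)$, the generators are to solve the problem, assumed feasible,

$$J_{opt}\doteq\min\{J(x):\ x=m(VV^H)\in X,\ V\in\mathbb C^N\}.\tag{II.2}$$

A constant power load at bus $i$ shifts $X_i$ and the argument of $J_i$. The *relaxation* replaces $VV^H$ by any $W\succeq0$. Its value is $J^\star\le J_{opt}$.

*Assumption 2.1:* $Y=Y^T$, and $\sum_l|Y_{il}|\le1$ for all $i$.

*Assumption 2.2:* Each $X_i$ is a compact convex subset of $\{|S|\le1,\ 0\le U\le1\}$, and $J_i$ is convex and continuous on it.

A price at bus $i$ is $y_i=(c_i,d_i)\in\mathbb C\times\mathbb R$, with $\langle y_i,x_i\rangle=\mathrm{Re}(\bar c_iS_i)+d_iU_i$. Writing $C=\mathrm{diag}(c_i)$ and $D=\mathrm{diag}(d_i)$, we have

$$\langle y,m(W)\rangle=\mathrm{tr}\,A(y)W,\qquad A(y)\doteq\tfrac12(CY+Y^HC^H)+D.\tag{II.3}$$

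*Assumption 2.3:* The relaxation has a solution $x^\star=m(W^\star)$ with multipliers $y^\star$ satisfying $|y_i^\star|\le1/4$. That is, $A^\star\doteq A(y^\star)\succeq0$, $\mathrm{tr}\,A^\star W^\star=0$, and $x_i^\star$ minimizes $J_i-\langle y_i^\star,\cdot\rangle$ on $X_i$.

The numerical bounds in these assumptions fix the units of voltage, admittance and currency. Thus the generators know upper bounds on these quantities, and all errors are measured in the resulting units.

The generators share a clock and a phase reference. In one *step*, with the operating voltages otherwise held fixed, generator $i$ adds a perturbation $u_i$ with $|u_i|\le\rho$ to its voltage. It then reads the change in its own current,

$$(Yu)_i+\sigma w_i.\tag{II.4}$$

The $w_i$ are standard circular complex Gaussian variables, independent across buses and steps. The probe size $\rho>0$ and the noise level $\sigma\ge0$ are arbitrary. As in [1], transients are neglected.

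## III. Distributed algorithm for dispatch with losses

Fix $\epsilon\in(0,1/2]$ and set

$$T=\Big\lceil\frac3\epsilon\ln\frac{288N}{\epsilon^4}\Big\rceil,\quad\alpha=\frac{\epsilon^2}{600},\quad K=\Big\lceil\frac{600}{\epsilon^3}\Big\rceil,\quad n=\Big\lceil6\ln\frac{4NTK}\epsilon\Big\rceil,\tag{III.5}$$

$$Z=K\big(nT(T+1)+4T+1\big),\quad L^2=\frac{72}\epsilon\ln\frac{2NZ}\epsilon,\quad r=\max\Big\{1,\Big\lceil\frac{\sigma^2L^2T}{\rho^2\epsilon}\Big\rceil\Big\}.\tag{III.6}$$

Any upper bound on $N$ may be used in these formulas.

Suppose each generator holds one entry of a vector $z$. To *measure* $Yz$, the generators apply $u=\rho z/L$ for $r$ steps, average their readings and multiply by $L/\rho$. A generator with $|z_i|>L$ applies zero instead. If no entry is suppressed in this way, the result is $Yz+\nu w$, with $w$ standard Gaussian and $\nu^2=\sigma^2L^2/(\rho^2r)\le\epsilon/T$.

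Reciprocity gives $Y^H=\bar Y$, and therefore

$$(A(y)v)_i=\tfrac12c_i(Yv)_i+\tfrac12\overline{(YC\bar v)_i}+d_iv_i.\tag{III.7}$$

The $i$th entries of $v$ and $C\bar v$ are known to generator $i$. Two measurements thus give it an estimate $\widehat{(Av)}_i$ of the left side, although nobody knows $Y$ or any other generator's price.

Each generator keeps a *latch time* $\tau_i$. In a *trial of length $t$*, it draws a fresh standard circular Gaussian $\xi_i$ and sets $v_i[0]=\sqrt\epsilon\,\xi_i$. For $p=0,\dots,t-1$ it takes part in both measurements and updates

$$v_i[p+1]=\begin{cases}v_i[p]-\frac14\Big(\widehat{(Av[p])}_i+\epsilon v_i[p]\Big),&p<\tau_i,\\ v_i[p],&\text{otherwise.}\end{cases}\tag{III.8}$$

Starting from $y[1]=0$, generator $i$ does the following in rounds $k=1,\dots,K$, using $A=A(y[k])$ in all trials.

1) Let $x_i[k]$ be the least-norm minimizer of $J_i-\langle y_i[k],\cdot\rangle$ on $X_i$.

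2) Set $\tau_i=\infty$. For $t=1,\dots,T$, run $n$ fresh trials of length $t$. If $\tau_i=\infty$ and the mean of $|v_i[t]|^2$ over these trials is at least $8/\epsilon$, set $\tau_i=t$.

3) Run two more trials of length $T$, with results $a[k]$ and $b[k]$. Measure $Ya[k]$, obtaining $h[k]$, and put $\hat m_i[k]=\big(a_i[k]\overline{h_i[k]},\,|a_i[k]|^2\big)$.

4) With $\mathrm{Proj}$ the projection onto the ball of radius $1/2$, set
$$y_i[k+1]=\mathrm{Proj}\big(y_i[k]+\alpha(\hat m_i[k]-x_i[k])\big).\tag{III.9}$$

With $\mathrm{ph}(z)=z/|z|$, the outputs are

$$\hat x_i=(\hat P_i+j\hat Q_i,\hat U_i)\doteq\frac1K\sum_kx_i[k]\in X_i,\qquad\hat V_i\doteq\sqrt{\hat U_i}\ \mathrm{ph}\Big(\sum_kb_i[k]\Big).\tag{III.10}$$

The idea is that a trial amplifies random fluctuations along the directions in which the current prices would make more power flow profitable. Latching stops a few strongly amplified buses from swamping the rest. The flows of the amplified fluctuation then correct the prices. Since latch times are set by *earlier* trials, each new trial is a linear Gaussian system.

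## IV. Properties of the Distributed Algorithm

We first analyze one round. Let $F_t=\{i:\tau_i>t\}$, let $\Pi_t$ be the coordinate projection onto $F_t$, and put $B=A(y)+\epsilon I$. When $|y_i|\le1/2$, the absolute row sums of $A(y)$ are at most $1$. Those of $B$, and hence its spectral norm, are at most $2$.

If no entry is suppressed, a trial obeys

$$v[0]=\sqrt\epsilon\,\xi,\qquad v[t+1]=v[t]-\tfrac14\Pi_t\big(Bv[t]+e[t]\big).\tag{IV.11}$$

Here $\xi,e[0],e[1],\dots$ are independent centered circular Gaussian vectors, and $\mathbb E|e_i[t]|^2\le\nu^2$.

*Theorem 4.1:* Let Assumptions 2.1–2.3 hold. Fix prices with $|y_i|\le1/2$ and sets $\{1,\dots,N\}=F_0\supset\dots\supset F_T$. In (IV.11), put $s_i[t]=\mathbb E|v_i[t]|^2$ and $W=\mathbb E\,v[T]v[T]^H$. Suppose that for $1\le t\le T$,

$$s_i[t]\le16/\epsilon\ \text{ on }F_t,\qquad s_i[t]\ge4/\epsilon\ \text{ on }F_{t-1}\setminus F_t.\tag{IV.12}$$

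Then:

(a) $s_i[t]\le72/\epsilon$ for all $i$ and $t$.

(b) $q^HA(y)q\ge-2\epsilon\|q\|^2$ for every $q$ supported on $F_T$.

(c) $\mathrm{tr}\,A(y)(W-W^\star)\le5\epsilon N-\frac\epsilon2\,\mathrm{tr}\,W$.

*Proof:* (a) Put $R=\sqrt{8/\epsilon}\ge4$. We show by induction that $\sqrt{s_i[t]}\le3R$. At $t=0$ every variance is $\epsilon$. Entries outside $F_t$ do not change. For $i\in F_t$, Minkowski's inequality and $\nu\le1$ give

$$\sqrt{s_i[t+1]}\le\sqrt2R+\tfrac14(2\cdot3R+\nu)\le\big(\sqrt2+\tfrac32+\tfrac1{16}\big)R\le3R.$$

(b) Suppose instead that a unit vector $q$ supported on $F_T$ has $q^HBq<-\epsilon$. Put $M=I-B/4\succeq I/2$, so that $q^HMq>1+\epsilon/4$. Define, backward in time,

$$q_T=q,\qquad q_t=\Pi_tMq_{t+1}.$$

The sets are nested, so $q_{t+1}$ is supported on $F_t$ and $q_t=M_tq_{t+1}$, where $M_t=\Pi_tM\Pi_t\succeq0$. By the Cauchy–Schwarz inequality, the moments $\mu_p=q_{t+1}^HM_t^pq_{t+1}$ satisfy $\mu_3/\mu_2\ge\mu_2/\mu_1\ge\mu_1/\mu_0$. Hence

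$$\frac{q_t^HMq_t}{\|q_t\|^2}=\frac{\mu_3}{\mu_2}\ge\frac{\mu_1}{\mu_0}=\frac{q_{t+1}^HMq_{t+1}}{\|q_{t+1}\|^2},\qquad\frac{\|q_t\|}{\|q_{t+1}\|}=\sqrt{\frac{\mu_2}{\mu_0}}\ge\frac{\mu_1}{\mu_0}.$$

All these Rayleigh quotients therefore exceed $1+\epsilon/4$. It follows that $\|q_0\|\ge(1+\epsilon/4)^T$ and $q_0^HBq_0\le-\epsilon\|q_0\|^2$. In particular $\|Bq_0\|\ge\epsilon(1+\epsilon/4)^T$.

Let $v^0$ solve (IV.11) with $e=0$, and put $g[t]=\Pi_tBv^0[t]$. Nesting gives $g[t+1]=\Pi_{t+1}Mg[t]$, so $q_t^Hg[t]$ does not depend on $t$. Thus

$$q^HBv^0[T]=q_0^Hg[0]=\sqrt\epsilon\,(Bq_0)^H\xi.$$

The noise is independent of $\xi$ and can only add variance. Using (a),

$$\epsilon^3(1+\epsilon/4)^{2T}\le\mathbb E|q^HBv[T]|^2\le4\,\mathrm{tr}\,W\le288N/\epsilon.$$

Since $2\ln(1+\epsilon/4)>\epsilon/3$, this contradicts the choice of $T$.

(c) For any $v$ and $g=\Pi_tBv$,

$$(v-\tfrac14g)^HB(v-\tfrac14g)=v^HBv-\tfrac12\|g\|^2+\tfrac1{16}g^HBg\le v^HBv.$$

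The noise raises $\mathbb E\,v^HBv$ by at most $N\nu^2/8$ per update, and the initial value is at most $2\epsilon N$. Hence $\mathrm{tr}\,BW\le3\epsilon N$, that is,

$$\mathrm{tr}\,A(y)W\le3\epsilon N-\epsilon\,\mathrm{tr}\,W.$$

Let $N_0=N-|F_T|$. A latched entry keeps its variance, so (IV.12) gives $N_0\le\frac\epsilon4\mathrm{tr}\,W$. Every entry of $W^\star$ has modulus at most $1$. By (b), the $F_T\times F_T$ block contributes at least $-2\epsilon N$ to $\mathrm{tr}\,A(y)W^\star$. The other rows and columns contribute at least $-2N_0$. Thus

$$\mathrm{tr}\,A(y)W^\star\ge-2\epsilon N-\tfrac\epsilon2\,\mathrm{tr}\,W.$$

Subtracting proves (c). ■

The negative term in (c) will absorb the variance of the price update, which makes the number of rounds independent of $N$. To state the main result, put $\hat W=\frac1K\sum_ka[k]a[k]^H\succeq0$ and

$$\Psi\doteq J(\hat x)-J^\star+\tfrac12\|m(\hat W)-\hat x\|_1.$$

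*Theorem 4.2:* Let Assumptions 2.1–2.3 hold, and put $\ell=\ln(N/\epsilon)$. The algorithm takes

$$O\Big(\epsilon^{-5}\ell^3\big(1+\sigma^2\rho^{-2}\epsilon^{-3}\ell^2\big)\Big)\tag{IV.13}$$

steps, with an absolute implied constant. Moreover:

(a) Always $\Psi\ge\frac14\|m(\hat W)-\hat x\|_1$. There is an event $\mathcal G$ of probability at least $1-\epsilon$ such that $\mathbb E[\Psi\,1_{\mathcal G}]\le6\epsilon N$.

(b) Suppose each $J_i-\frac\eta2P_i^2$ is convex on $X_i$, with $\eta>0$. Then for every global solution of (II.2),

$$\frac1N\,\mathbb E\sum_i(\hat P_i-P_{i,opt})^2\le\Big(\frac{24}\eta+4\Big)\epsilon+\frac{4(J_{opt}-J^\star)}{\eta N}.\tag{IV.14}$$

*Proof:* The algorithm makes $Z$ measurements of $r$ steps each. We have $T=O(\ell/\epsilon)$, $n=O(\ell)$, $K=O(\epsilon^{-3})$ and $L^2=O(\ell/\epsilon)$, which gives (IV.13).

By Assumption 2.3, $\langle y^\star,x^\star\rangle=0$ and

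$$\Delta(x)\doteq J(x)-J^\star-\langle y^\star,x\rangle\ge0\quad\text{on }X.$$

Since $|y_i^\star|\le1/4$, (II.3) gives

$$\Psi\ge\Delta(\hat x)+\mathrm{tr}\,A^\star\hat W+\tfrac14\|m(\hat W)-\hat x\|_1.\tag{IV.15}$$

All three terms are nonnegative, which proves the first claim of (a).

Now define an *auxiliary run* on the same random numbers, with two changes. No entry is ever suppressed. Also, each empirical mean in item 2 is replaced by the nearest point of $[s/2,2s]$, where $s$ is its expectation given the prices and the earlier latch decisions. In this run (IV.12) always holds. Let $\mathcal G$ be the event that, in this run, no probe entry exceeds $L$ and no mean is altered. On $\mathcal G$ the two runs coincide.

By Theorem 4.1(a), each probe entry is conditionally Gaussian with variance at most $72/\epsilon$. It exceeds $L$ with probability at most $\epsilon/(2NZ)$. Each empirical mean is $s$ times the mean of $n$ independent unit exponentials. By Chernoff's bound, it leaves $[s/2,2s]$ with probability at most

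$$e^{-n(1-\ln2)}+e^{-n(\ln2-1/2)}\le2e^{-n/6}\le\frac\epsilon{2NTK}.$$

A union bound gives $\mathbb P(\mathcal G)\ge1-\epsilon$. As $\Psi\ge0$, it now suffices to prove $\mathbb E\Psi\le6\epsilon N$ for the auxiliary run.

Condition on everything up to the end of item 2 of round $k$. Then $a[k]$ is Gaussian with a covariance $W[k]$ to which Theorem 4.1 applies, and $\hat m[k]$ has mean $m(W[k])$. Also $h_i[k]$ is Gaussian with variance at most $73/\epsilon$. A circular Gaussian variable of variance $s$ has fourth absolute moment $2s^2$. By the Cauchy–Schwarz inequality,

$$\mathbb E|\hat m_i[k]|^2\le2W_{ii}[k]\frac{73}\epsilon+2W_{ii}[k]\frac{72}\epsilon=\frac{290}\epsilon W_{ii}[k].\tag{IV.16}$$

Since $290\alpha/\epsilon\le\epsilon/2$, Theorem 4.1(c) yields

$$\mathbb E\big[\langle y[k],\hat m[k]-x^\star\rangle+\alpha\|\hat m[k]\|^2\big]\le5\epsilon N.\tag{IV.17}$$

Put $G[k]=\hat m[k]-x[k]$, so that $\|G[k]\|^2\le2\|\hat m[k]\|^2+4N$. Take any $y$ with all $|y_i|\le1/2$. The projection is nonexpansive, so expanding $\|y[k+1]-y\|^2$ and summing over $k$ gives

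$$\sum_k\langle y-y[k],G[k]\rangle\le\frac N{8\alpha}+\alpha\sum_k\|\hat m[k]\|^2+2\alpha NK.$$

The choice of $x[k]$ in item 1 gives

$$J(x[k])+\langle y,G[k]\rangle\le J^\star+\langle y[k],\hat m[k]-x^\star\rangle+\langle y-y[k],G[k]\rangle.$$

Average over $k$, use the convexity of $J$, maximize over $y$, and then take expectations. With $m^{av}=\frac1K\sum_k\hat m[k]$, (IV.17) gives

$$\mathbb E\big[J(\hat x)-J^\star+\tfrac12\|m^{av}-\hat x\|_1\big]\le5\epsilon N+2\alpha N+\frac N{8\alpha K}\le5.2\,\epsilon N.$$

The difference $m_i^{av}-m_i(\hat W)$ is the average of the uncorrelated noise terms $(\nu a_i[k]\bar w_i[k],0)$. Its root mean square is at most $\nu\sqrt{72/(\epsilon K)}\le\epsilon/4$. This proves (a).

For (b), strong convexity gives $\Delta(x)\ge\frac\eta2\sum_i(P_i-P_i^\star)^2$ on $X$. A solution $x_{opt}$ of (II.2) has $\langle y^\star,x_{opt}\rangle\ge0$, so $\Delta(x_{opt})\le J_{opt}-J^\star$. With (IV.15),

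$$\sum_i(\hat P_i-P_{i,opt})^2\le\frac4\eta\big(\Psi+J_{opt}-J^\star\big).$$

Use this on $\mathcal G$, and the trivial bound $4N$ off $\mathcal G$. ■

We next show that the set-points can be realized by actual voltages.

*Assumption 4.1:* $U\ge1/4$ on every $X_i$. There are $\kappa\in(0,1]$ and $V^o$ with $1/2\le|V_i^o|\le1$ such that, for all $u\in\mathbb C^N$,

$$u^HA^\star u\ge\kappa\sum_{i,l}|Y_{il}|\,\big|u_i/V_i^o-u_l/V_l^o\big|^2.\tag{IV.18}$$

Given the voltage limits, this holds for some $\kappa$ whenever $A^\star$ has rank $N-1$. In that case $W^\star=V^oV^{oH}$ and $V^o$ spans the kernel of $A^\star$.

**Remark.** The constant $\kappa$ need not shrink as $N$ grows. Suppose that the graph of $Y$ is a tree, that $W^\star=V^oV^{oH}$, and that the prices $c_i^\star$ are real and at least $\lambda_0>0$. The matrix $\tilde A_{il}=\overline{V_i^o}A^\star_{il}V_l^o$ is positive semidefinite with zero row sums. Cut an edge $(i,l)$, and let $\chi$ indicate the side containing $i$. Then $\chi^H\tilde A\mathbf 1=0$ gives $\tilde A_{il}=-\chi^H\tilde A\chi\le0$. So $\tilde A$ is a Laplacian, with weights at least $|A^\star_{il}|/4\ge\lambda_0|\mathrm{Re}\,Y_{il}|/4$. Thus (IV.18) holds with $\kappa=\frac{\lambda_0}8\min|\mathrm{Re}\,Y_{il}|/|Y_{il}|$, the minimum being over edges.

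*Theorem 4.3:* Under Assumptions 2.1–2.3 and 4.1, there is an absolute constant $C_0$ such that

$$\frac1N\,\mathbb E\,\|m(\hat V\hat V^H)-\hat x\|_1\le C_0\sqrt{\epsilon/\kappa}.$$

*Proof:* We always have $\|m(\hat V\hat V^H)-\hat x\|_1\le2N$. So we may assume $\epsilon\le\kappa$ and, at a cost of $2\epsilon N$, work with the auxiliary run.

Put $\tilde W=\frac1K\sum_kW[k]$. Then $\hat W-\tilde W$ is an average of martingale differences. The bound (IV.16) also holds without measurement noise, so

$$\mathbb E|m_i(\hat W)-m_i(\tilde W)|^2\le\frac{290\cdot72}{\epsilon^2K}\le36\epsilon.$$

With (IV.15) and $\mathbb E\Psi\le6\epsilon N$, this gives

$$\mathbb E\,\mathrm{tr}\,A^\star\tilde W\le6\epsilon N,\qquad\mathbb E\|m(\tilde W)-\hat x\|_1\le30\sqrt\epsilon\,N.\tag{IV.19}$$

The trials $b[k]$ influence only $\hat V$. Let $\mathbb E'$ denote expectation over these trials with everything else fixed. Under $\mathbb E'$, the vector $z=K^{-1/2}\sum_kb[k]$ is Gaussian with covariance $\tilde W$. This covariance is nonsingular, because each $I-\Pi_tB/4$ is invertible. Define

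$$\zeta_i=\frac{z_i}{V_i^o},\quad\beta_i^2=\mathbb E'|\zeta_i|^2,\quad\hat\beta_i^2=\frac{\hat U_i}{|V_i^o|^2},\quad E_i=|\beta_i^2-\hat\beta_i^2|,\quad\delta_{il}^2=\mathbb E'|\zeta_i-\zeta_l|^2.$$

By (IV.18) and (IV.19),

$$\mathbb E\sum_{i,l}|Y_{il}|\delta_{il}^2\le6\epsilon N/\kappa,\qquad\mathbb E\sum_iE_i\le120\sqrt\epsilon\,N.\tag{IV.20}$$

We have $\hat V_i=V_i^o\hat\beta_i\,\mathrm{ph}(\zeta_i)$ with $\hat\beta_i\in[1/2,2]$, and $\tilde W_{il}=V_i^o\overline{V_l^o}\,\mathbb E'\zeta_i\bar\zeta_l$. Passing through $\hat\beta_i\hat\beta_l$, $\hat\beta_i^2$ and $\beta_i^2$ in turn,

$$|\hat V_i\overline{\hat V_l}-\tilde W_{il}|\le4|\mathrm{ph}\,\zeta_i-\mathrm{ph}\,\zeta_l|+2|\hat\beta_i-\hat\beta_l|+E_i+\beta_i\delta_{il}.$$

Since $|\beta_i-\hat\beta_i|\le2E_i$, we have $|\hat\beta_i-\hat\beta_l|\le2E_i+2E_l+\delta_{il}$. Since $\beta_i\le2+\sqrt{E_i}$, we have $\beta_i\delta_{il}\le2\delta_{il}+E_i+\delta_{il}^2$.

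It remains to bound the phase difference. If $\beta_i<1/4$, then $E_i\ge3/16$, so it is at most $2\le11E_i$. Otherwise use $|\mathrm{ph}\,\zeta_i-\mathrm{ph}\,\zeta_l|\le2|\zeta_i-\zeta_l|/|\zeta_i|$. Hölder's inequality with exponents $3$ and $3/2$, and the Gaussian moments $\mathbb E'|\zeta_i|^p=\beta_i^p\,\Gamma(1+p/2)$, give

$$\mathbb E'|\mathrm{ph}\,\zeta_i-\mathrm{ph}\,\zeta_l|\le2\,\Gamma(\tfrac52)^{1/3}\Gamma(\tfrac14)^{2/3}\,\delta_{il}/\beta_i\le24\delta_{il}.$$

Thus, for an absolute constant $C_1$,

$$\mathbb E'|\hat V_i\overline{\hat V_l}-\tilde W_{il}|\le C_1(\delta_{il}+\delta_{il}^2+E_i+E_l).$$

Multiply by $|Y_{il}|$, sum, and apply (IV.20) and the Cauchy–Schwarz inequality. The power components of $m(\hat V\hat V^H)$ and $m(\tilde W)$ then differ by $O(N\sqrt{\epsilon/\kappa})$ in expected total. Since $|\hat V_i|^2=\hat U_i$, (IV.19) completes the proof. ■

Exact optimality follows by restarting, and this requires no knowledge of $N$.

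*Theorem 4.4:* Run the algorithm for $p=1,2,\dots$ with $\epsilon=2^{-p}$, and with $2^p$ in place of $N$ in (III.5) and (III.6). Under Assumptions 2.1–2.3, almost surely every limit point of $\hat x$ solves the relaxation. If Assumption 4.1 also holds, then almost surely every limit point of $\hat V$ is a global solution of (II.2).

*Proof:* Once $2^p\ge N$, Theorem 4.2 and Markov's inequality give

$$\mathbb P(\Psi>2^{-p/2})\le2^{-p}+6N2^{-p/2}.$$

By the Borel–Cantelli lemma, $\Psi\to0$ almost surely. Hence $m(\hat W)-\hat x\to0$ and $J(\hat x)\to J^\star$. The matrices $\hat W$ have bounded diagonals, so compactness gives the first claim.

In the same way, Theorem 4.3 gives $m(\hat V\hat V^H)-\hat x\to0$ almost surely. Every limit point of $\hat V$ is then feasible, with cost $J^\star\le J_{opt}$. ■

## V. Performance without Probes or Reciprocity

Call a scheme *frequency-only* if in each step generator $i$ observes just $f+\sigma w_i$, where $f$ is one common number with $|f|\le\rho$. This number may depend in any way on the network and on all actions so far. It may be the frequency deviation of [1], or a measured total cost.

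In this section $\sigma>0$ and $N$ is even. The generators may pool all their information and use any randomized rule.

*Theorem 5.1:* Let $0<\gamma\le1/2$. There are two families of passive networks with strongly convex costs and $J_{opt}=J^\star$. Within each family the costs and limits are fixed. After a change of units by absolute constants, both satisfy Assumptions 2.1–2.3, except that the second is not reciprocal. At least

$$\frac N{12\log_2(1+N\rho^2/\sigma^2)}\tag{V.21}$$

steps are needed for either of the following:

(a) a frequency-only scheme to achieve $\frac1N\mathbb E\sum_i(\hat P_i-P_{i,opt})^2\le\gamma^2/32$ on every network of the first family, all of which are trees;

(b) a scheme using the probes (II.4) to achieve $\frac1N\mathbb E\sum_i(\hat P_i-P_{i,opt})^2\le1/64$ on every network of the second.

*Proof:* Both families are indexed by bits $\theta_1,\dots,\theta_{N'}$, where $N'=N/2$. For each network we give voltages $V$ and prices that satisfy the optimality conditions of Assumption 2.3 with $W^\star=VV^H$. This proves zero gap and global optimality.

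*First family.* Join buses $1,\dots,N'$ in a path, and attach a leaf $l'$ to each bus $l$. Every line has admittance $1-j$. Every generator has cost $P^2/2$ and limits $0\le P\le2$, $|Q|\le10$, $U=1$. Put

$$\lambda_l=1-\gamma\theta_l,\qquad\phi_l=\arctan\frac{1-\lambda_l}{1+\lambda_l}.$$

Add a shunt conductance $\cos\phi_l+\sin\phi_l$ at $l$, and $\lambda_l-1+\cos\phi_l-\sin\phi_l$ at $l'$. Both are positive, since $\lambda_l\ge1/2$ and $\tan\phi_l\le1/3$. The absolute row sums of $Y$ are at most $10$.

At $V_l=1$ and $V_{l'}=e^{j\phi_l}$, the active powers are $P_l=1$ and $P_{l'}=\lambda_l$. Take $c_i=P_i$, the marginal cost. Since $U$ is fixed, the $d_i$ may be chosen freely. We choose them to complete the squares, so that

$$u^HAu=\sum_{l<N'}|u_l-u_{l+1}|^2+\sum_l\sqrt{\tfrac{1+\lambda_l^2}2}\;|u_{l'}-e^{j\phi_l}u_l|^2.$$

This form is nonnegative and vanishes at $V$. Hence $P_{l',opt}=1-\gamma\theta_l$.

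*Second family.* Let $Y_{ii}=1$ for all $i$, and $Y_{il}=-\theta_l/N'$ for $l\le N'<i$. All other entries are zero. The Hermitian part of $Y$ is positive semidefinite, and its absolute row and column sums are at most $2$.

All generators have $|P|,|Q|\le2$. Those in the first half have cost $P^2/2$ and $1/4\le U\le1$. Those in the second have cost $2P+P^2/2$ and $U=1$.

Take $V_l=(1+\theta_l)/2$ in the first half and $V_i=1$ in the second, and let the prices $c$ be the marginal costs. Then $c_l=P_l=V_l^2$ in the first half, and all prices in the second half equal some $\lambda\in[2,3]$. Choose $d_l=\lambda\theta_l/2-c_l$ in the first half, and choose the remaining $d_i$ so that

$$u^HAu=\frac\lambda{2N'}\sum_{l\le N'<i}\theta_l|u_l-u_i|^2.$$

This form is nonnegative and vanishes at $V$. Also $d_l\ge0$ when $U_l=1$, and $d_l<0$ when $U_l=1/4$, as optimality requires. Hence $P_{l,opt}$ is $1/4$ or $1$ according to $\theta_l$. A probe reveals only noisy copies of the single number $\frac1{N'}\sum_l\theta_lu_l$, whose modulus is at most $\rho$.

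*Counting information.* Draw the bits independently and uniformly. In both cases a step supplies at most $N$ independent noisy copies of one number bounded by $\rho$. Their average is a sufficient statistic. By the Gaussian capacity formula [21], the step adds at most $\log_2(1+N\rho^2/\sigma^2)$ bits of information about $\theta$.

Each bit selects one of two optimal powers, separated by $\gamma$ in (a) and by $3/4$ in (b). Round the corresponding output to the nearer of the two. The stated accuracy forces the average error probability to be at most $1/4$. By Fano's inequality [21], the information gathered is then at least $N'(1-H_2(1/4))>N/12$ bits, where $H_2$ is the binary entropy. This gives (V.21). ■

In the first family $\gamma$ is the largest marginal loss relative to the path. So the mean square error left by a fast frequency-only scheme has the order $\gamma^2$, as does the excess cost per bus estimated in [1]. On the same networks, for fixed $\gamma$ and $\sigma/\rho$, Theorem 4.2 reaches the accuracy in (a) in $O(\log^5N)$ steps.

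## VI. Gain selection and limitations

The parameters (III.5) and (III.6) depend only on $\epsilon$, a bound on $N$, and $\sigma/\rho$. They do not depend on the diameter or the spectral gap of the network, or on the curvature of the costs. The iterates appear only in the probes, so the grid can stay at its present operating point until the outputs are applied.

We have not optimized the constants or the powers of $1/\epsilon$ in (IV.13). They are too large for direct use, and we report no simulations. The finite-time guarantees are averages over buses, in units set by the largest admittance and price. They do not bound the error at each bus.

When the relaxation has a gap, the set-points need not be realizable, and (IV.14) retains a term proportional to that gap. Finally, Theorem 5.1 depends on measurement noise and makes no claim about exact readings.

## VII. Conclusion

We have shown that, in a reciprocal network with zero relaxation gap and strongly convex costs, generators can approximate the globally optimal lossy dispatch from polylogarithmically many measurements at their own terminals. Noisy frequency readings need nearly linearly many steps in the worst case, as do the same probes without reciprocity.

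Several questions remain. One is whether the common phase reference can be dispensed with. Others are how to include line flow limits, phase-shifting transformers and constant power loads that take no part in probing. The best dependence on $\epsilon$ and the effect of generator dynamics are also open.
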